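\documentclass[runningheads]{llncs}
\usepackage{amsmath, amssymb, enumitem, mathtools}
\usepackage[bookmarks, bookmarksnumbered, linktocpage, urlcolor = cyan]{hyperref}

\begin{document}

\title{On the Best Possible Convergence Rate of One-Hop Transfers with the Halving Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Best Possible Rate of One-Hop Transfers}
\institute{}

\maketitle

\begin{abstract}
The transfer algorithm splits a swap over $N$ AMMs in $\mathcal{O}(N\kappa\log\frac1\varepsilon)$ rounds~\cite{jiang-wen}. We ask how far this can be improved if the halving rule is kept but donors and receivers are chosen freely, even with knowledge of the optimum. For $C^2$ strongly concave pools that are all active, and for almost every choice of fees, we prove that $(1-o(1))N/\log_2N$ rounds per bit of accuracy are necessary as $\varepsilon\to0$. The constant $1$ is attained on an open set of constant-product markets. The order $N/\log N$ is attained with high probability on randomly perturbed constant-product markets with liquidity ratio up to $2^{\sqrt N}$, if the perturbation scale is between $N^{-1/20}$ and $\frac12$ times each pool's price impact. Both upper bounds use knowledge of the optimum.
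\end{abstract}

\section{Introduction}
A router divides a trade among Automated Market Makers (AMMs) so as to maximize the output. The transfer algorithm of Jiang et al.~\cite{jiang} does this on-chain. Each round takes the most expensive and the cheapest pool, and moves between them an amount found by halving the donor's allocation. Jiang and Wen~\cite{jiang-wen} bounded the number of rounds by $\mathcal{O}(N\kappa\log\frac1\varepsilon)$, for $N$ pools, liquidity heterogeneity $\kappa$ and tolerance $\varepsilon$, and later extended the algorithm to arbitrage~\cite{continuation}. Ramesh et al.~\cite{ramesh} proved condition-dependent linear rates for the same choice of pair with gradient steps.

It is not known how few rounds are possible. The experiment in~\cite{jiang-wen} suggests that the factor $\kappa$ is loose, while the factor $N$ is described there as optimal because every pool must be inspected. That argument gives a one-time cost and does not constrain the coefficient of $\log\frac1\varepsilon$. Hochbaum's lower bounds for resource allocation~\cite{hochbaum} count comparisons or arithmetic operations, of which one round may contain arbitrarily many.

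We study this coefficient, the number of \textit{rounds per bit}, for the best choice of pairs under the halving rule. All pools are assumed $C^2$, strongly concave and active at the optimum. Logarithms are binary, and $o(1)$ refers to $N\to\infty$.
\begin{itemize}
\item For any pools and almost every choice of fees, every way of choosing pairs needs at least $(1-o(1))N/\log N$ rounds per bit. This includes the original algorithm. A sequence of pairs fixed in advance needs at least $(N-1)/11$ (Theorem~\ref{thm:lower}).
\item If $\kappa\le2^{\sqrt N}$ and the binary mantissas of the optimal allocations are spread out (Definition~\ref{def:spread}), then $\mathcal{O}(N/\log N)$ rounds per bit suffice, with an absolute constant (Theorem~\ref{thm:upper}). A random perturbation of suitable size makes a constant-product market spread with high probability (Corollary~\ref{cor:smoothed}).
\item On an open set of constant-product markets, $(1+o(1))N/\log N$ rounds per bit suffice (Theorem~\ref{thm:sharp}).
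\end{itemize}
On these markets, therefore, a better choice of pairs removes $\kappa$ and also beats linear dependence on $N$, by a logarithmic factor and generically by no more. Our upper bounds choose the pairs using the optimum. They locate the limit of the method and are not practical routers.

The logarithm comes from the halving rule. Pool $D$ can only send amounts $x_D2^{-j}$, so choosing a donor means choosing a mantissa, and this choice carries up to $\log N$ bits. A similar saving, also matched by counting, appears in Pippenger's work on addition chains~\cite{pippenger}. Our lower bound uses log-concavity~\cite{prekopa} and the Cartier--Foata normal form~\cite{cartier-foata}. The perturbation model follows smoothed analysis~\cite{spielman-teng}.

Section~\ref{sec:background} sets up the model. Section~\ref{sec:main-result} proves the lower bound and the general upper bound. Section~\ref{sec:examples} treats constant-product markets, and Section~\ref{sec:discussion} lists what remains open.

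\section{Background} \label{sec:background}
As in~\cite{jiang-wen}, we maximize $\sum_{i=1}^NE_i(x_i)$ subject to $x_i\ge0$ and $\sum_ix_i=X$, where $N\ge2$. The trading functions are $C^2$ on $[0,X]$, with $E_i'>0$ and $0<\mu\le-E_i''\le L$, and $\kappa=L/\mu$.

The algorithm only compares the prices $1/E_i'$, so we may rescale them. We write $p_i$ for $\ln(1/E_i')$ or for $\sqrt{1/E_i'}$, using one scale for all pools, and call $p_i$ the \textit{price}. It is $C^1$ with $p_i'>0$. In the second scale, a constant-product pool with reserves $(a,b)$ has
\begin{equation*}
    p(x)=q+x/\ell,\qquad q=\sqrt{a/b},\quad \ell=\sqrt{ab}.
\end{equation*}
The \textit{shift} of a market by $\mathbf{s}\in\mathbb{R}^N$ has prices $p_i+s_i$. In the first scale this multiplies $E_i$ by $\exp(-s_i)$, as an output fee does. In the second it moves the initial price of a constant-product pool and keeps its liquidity $\ell$.

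A market is \textit{active} if its optimum has $x_i^*>0$ for all $i$. Then all $p_i(x_i^*)$ equal one number $p^*$. The \textit{error} of pool $i$ is $e_i\coloneqq x_i-x_i^*$, its \textit{deficit} is $-e_i$, and $e(Z)\coloneqq\sum_{i\in Z}e_i$. Its \textit{depth} is $w_i\coloneqq1/p_i'(x_i^*)$. We put $\kappa^*\coloneqq\max_iw_i/\min_iw_i$. Since all $E_i'(x_i^*)$ agree, $\kappa^*\le\kappa$.

A \textit{round} on the ordered pair $(D,R)$ does nothing unless $x_D>0$ and $p_D(x_D)>p_R(x_R)$. In that case it moves from $D$ to $R$ the largest $\delta\in\{x_D2^{-j}:j\ge1\}$ that is \textit{legitimate}, meaning
\begin{equation*}
    p_R(x_R+\delta)\le p_D(x_D-\delta).
\end{equation*}
Both new prices lie between the old ones, so the range of prices never widens. A \textit{schedule} is a sequence of ordered pairs. Every run of the transfer algorithm follows some schedule.

\begin{definition}[Rounds per bit]
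    For an active market and an initial allocation, let $T(\varepsilon)$ be the length of a shortest schedule that ends with $\|\mathbf{e}\|_1\le\varepsilon$. Put
    \begin{equation*}
        r_-\coloneqq\liminf_{\varepsilon\to0}\frac{T(\varepsilon)}{\log(1/\varepsilon)},\qquad
        r_+\coloneqq\limsup_{\varepsilon\to0}\frac{T(\varepsilon)}{\log(1/\varepsilon)}.
    \end{equation*}
\end{definition}
Up to market-dependent constants, the relative price gap of~\cite{jiang} is comparable to $\|\mathbf{e}\|_1$, and the objective gap of~\cite{jiang-wen} to $\|\mathbf{e}\|_1^2$. Using the former as the tolerance leaves $r_\pm$ unchanged, and using the latter halves them.

\section{Main result} \label{sec:main-result}
\subsection{Lower bound}
Fix the pools and the initial allocation, and draw the shift $\mathbf{s}$ uniformly from a unit cube. A round has infinitely many possible outcomes. We show that it nevertheless reveals only a bounded amount of information about $\mathbf{s}$.

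We use Pr\'ekopa's theorem that marginals of log-concave functions are log-concave~\cite{prekopa}. In particular, a non-constant affine function of a uniform point in a convex body has a log-concave density, and such a density has a log-concave tail function.

\begin{lemma}[Dyadic estimate] \label{lemma:dyadic}
    If $\xi$ has a log-concave density and $0<\beta<1$, then
    \begin{equation*}
        \sum_{i\in\mathbb{Z}}\Pr\left(2^i\le\xi<2^{i+1}\right)^\beta\le\frac6\beta.
    \end{equation*}
\end{lemma}
\begin{proof}
    Conditioning on $\xi>0$ preserves log-concavity and does not decrease any term, so assume $\xi>0$. Let $M$ be the median, with $2^{i_0}\le M<2^{i_0+1}$. The tail function is log-concave, and equals $1$ at $0$ and $\frac12$ at $M$. Hence $\Pr(\xi\le t)\le1-2^{-t/M}\le t/M$ for $0\le t\le M$, and $\Pr(\xi>t)\le2^{-t/M}\le M/t$ for $t\ge M$. The $i$-th probability is thus at most $2^{1-|i-i_0|}$. The sum is at most $(2^\beta+1)/(1-2^{-\beta})\le6/\beta$.
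\end{proof}

\begin{lemma}[One schedule] \label{lemma:one-schedule}
    There is a constant $C$, depending only on the market and the cube, with the following property. For $0<\beta<1$, a fixed schedule of length $k$ ends with all shifted prices within $\varepsilon$ of each other with probability at most
    \begin{equation*}
        C\,(20/\beta)^k\,(2\varepsilon)^{(1-\beta)(N-1)}.
    \end{equation*}
\end{lemma}
\begin{proof}
    By uniform continuity, choose $\delta_0\in(0,X)$ such that $p_i'(a)\ge p_i'(b)/2$ whenever $|a-b|\le\delta_0$. Call an amount \textit{large} if it exceeds $\delta_0$, and \textit{small} otherwise. A round has at most $J\coloneqq\lceil\log(X/\delta_0)\rceil$ large candidates. A legitimate transfer of $\delta$ lowers $\sum_i\int_0^{x_i}(p_i+s_i)$ by at least $\delta^2\min_{i,x}p_i'(x)$, and this sum is bounded uniformly over the cube. So there is a constant $B$ such that no run has more than $B$ large transfers.

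    A \textit{cell} of depth $k$ is the set of shifts that produce a given sequence of amounts in the first $k$ rounds. The allocation is constant on a cell. Let $(D,R)$ be the next pair, and suppose $x_D>0$, since otherwise the cell does not split. Put $\delta_j=x_D2^{-j}$ and
    \begin{align*}
        \xi&=s_D-s_R+p_D(x_D)-p_R(x_R),\\
        \psi(\delta)&=\int_0^\delta\left[p_D'(x_D-t)+p_R'(x_R+t)\right]dt.
    \end{align*}
    Nothing moves if $\xi\le0$. The amount is $\delta_j$ if $\psi(\delta_j)\le\xi<\psi(\delta_{j-1})$, with no upper limit for $j=1$. By induction all cells are convex. So $\xi$ has a log-concave density conditional on any cell of positive probability.

    If $\delta_j$ is small, then $\psi(\delta_j)\ge\frac32\psi(\delta_{j+1})$ by the choice of $\delta_0$. An interval $[2^i,2^{i+1})$ therefore contains at most two thresholds of small amounts, and meets at most three small outcomes. By Lemma~\ref{lemma:dyadic} and the subadditivity of $t^\beta$, the $\beta$-th powers of the conditional probabilities of the small outcomes sum to at most $18/\beta$. The empty outcome adds at most $1$. So do the large outcomes together, if each is given weight $1/J$. Writing $b(A)\le B$ for the number of large transfers on the cell $A$, induction gives
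    \begin{equation*}
        \sum_{A\text{ of depth }k}J^{-b(A)}\Pr(A)^\beta\le(20/\beta)^k.
    \end{equation*}
    On a given cell, success confines each $s_i-s_1$, $i\ge2$, to an interval of length $2\varepsilon$. This has probability at most $v=(2\varepsilon)^{N-1}$. The total success probability is at most $\sum_A\min\{\Pr(A),v\}\le v^{1-\beta}\sum_A\Pr(A)^\beta$, so $C=J^B$ works.
\end{proof}

There are about $N^{2k}$ schedules of length $k$. To get the right constant we use the fact that rounds on disjoint pairs commute, and count normal forms~\cite{cartier-foata}.

\begin{lemma}[Counting schedules] \label{lemma:counting}
    Up to swapping adjacent rounds on disjoint pairs, there are at most $2^{N^2}(16N)^k$ schedules of length $k$.
\end{lemma}
\begin{proof}
    Put each round in the first layer that comes after all earlier rounds sharing a pool with it. The rounds in a layer are disjoint, and the layers determine the schedule up to swaps. Each round outside the first layer shares a pool with the preceding layer; choose one such pool as its anchor.

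    There are at most $2^k$ sequences of layer sizes and at most $2^{N^2}$ first layers. After a layer of $n$ rounds, there are at most $4^n$ sets of anchors, and fewer than $2N$ ordered pairs through each anchor. The product is at most $2^{N^2}2^k4^k(2N)^k$.
\end{proof}

\begin{theorem}[Lower bound] \label{thm:lower}
    Fix the pools, $X$ and the initial allocation. For almost every shift that gives an active market,
    \begin{equation*}
        r_-\ge\sup_{0<\beta<1}\frac{(1-\beta)(N-1)}{\log(320N/\beta)}=(1-o(1))\frac{N}{\log N}.
    \end{equation*}
    If $T(\varepsilon)$ is instead measured along one infinite schedule fixed in advance, then $r_-\ge(N-1)/11$ for almost every such shift.
\end{theorem}
\begin{proof}
    Fix a unit cube, $\beta$, and $0<\rho<(1-\beta)(N-1)/\log(320N/\beta)$. By Lemmas~\ref{lemma:one-schedule} and~\ref{lemma:counting}, the probability that some schedule of length at most $\rho m$ brings all prices within $2^{-m}$ of each other is at most
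    \begin{equation*}
        C'\,(320N/\beta)^{\rho m}\,2^{-m(1-\beta)(N-1)},
    \end{equation*}
    where $C'$ does not depend on $m$. This is summable over $m\in\mathbb{N}$. By the Borel--Cantelli lemma, almost surely the event occurs for only finitely many $m$. In an active market any two prices differ by at most $\|\mathbf{e}\|_1\max_{i,x}p_i'(x)$, so $r_-\ge\rho$. Countably many cubes and values of $\beta,\rho$ give the inequality, and $\beta=1/\log N$ gives the asymptotic form.

    For a fixed schedule, take the union over its prefixes only, with $\beta=\frac12$. This gives $r_-\ge(N-1)/(2\log40)\ge(N-1)/11$.
\end{proof}
\begin{remark}
    A countable union of null sets is null. So the theorem also covers any initialization with countably many possible outputs, such as the greedy ones in~\cite{jiang-wen,continuation}.
\end{remark}

\subsection{Upper bound}
From now on the market is active. We start with a way to equalize prices within a set of pools.

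\begin{lemma}[Levelling] \label{lemma:levelling}
    Let $\mathbf{y}$ be an allocation on a set $Z$ of pools at which their prices are equal.
    \begin{enumerate}[label=(\roman*)]
        \item Let $D,R\in Z$ with $a=x_D-y_D>0$ and $b=y_R-x_R>0$. Every $\delta\le\min\{a,b\}$ is legitimate, and no $\delta>\max\{a,b\}$ is.
        \item If $\mathbf{y}$ has the same total as $\mathbf{x}_Z$, then $2|Z|$ rounds within $Z$ suffice to halve $\|\mathbf{x}_Z-\mathbf{y}\|_1$.
    \end{enumerate}
\end{lemma}
\begin{proof}
    For (i), in the first case neither price crosses the common price of $\mathbf{y}$, and in the second both do. For (ii), choose $D$ and $R$ to maximize $a$ and $b$. Then both are at least $\|\mathbf{x}_Z-\mathbf{y}\|_1/(2|Z|)$. By (i) and $a\le x_D$, the amount moved lies in $[\frac12\min\{a,b\},\max\{a,b\}]$. The distance drops by $2\min\{\delta,a,b\}\ge\min\{a,b\}$. Finally, $(1-\frac1{2|Z|})^{2|Z|}<\frac12$.
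\end{proof}

Given a small $\eta>0$, choose $\tau>0$ so that every $p_i$ takes all values in $[p^*-\tau,p^*+\tau]$, and so that whenever all prices lie in this interval,
\begin{equation} \label{eqn:near}
    \left|\log\frac{x_i}{x_i^*}\right|\le\eta,\qquad
    \|\mathbf{e}\|_1\le\frac12\min_ix_i,\qquad
    e_i=\lambda_iw_i\left(p_i(x_i)-p^*\right)
\end{equation}
with $\lambda_i\in[1/1.001,1.001]$. We call such an allocation \textit{near}. It stays near under any round.

At a near allocation, every set $Z$ has an equal-price allocation with the same total. To \textit{level} $Z$ is to approach it by Lemma~\ref{lemma:levelling}(ii). If $e(Z)\ne0$, then after finitely many rounds all errors in $Z$ have the sign of $e(Z)$.

\begin{lemma}[Start] \label{lemma:start}
    Let $N\ge3$ and let $u$ be a pool. From any allocation, finitely many rounds reach either $\mathbf{x}^*$ or a near allocation with $e_u>0$ and $e_i<0$ for all $i\ne u$.
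\end{lemma}
\begin{proof}
    Use Lemma~\ref{lemma:levelling} with $\mathbf{y}=\mathbf{x}^*$ until the allocation is near. Unless it is optimal, some $e_v$ is positive. Level the complement of $v$ until all its errors are negative. If $v\ne u$, then $e_u+e_v>0$. Level $\{u,v\}$ until $e_u>0$, and then level the complement of $u$.
\end{proof}

The \textit{phase} of a number $t>0$ is $\log t\bmod1$. All amounts that a pool can send have the phase of its allocation. For the rest of this subsection, $\gamma\coloneqq N^{-1/16}$ and $\eta\coloneqq\gamma^4$.

\begin{definition}[Spread market] \label{def:spread}
    An active market is \textit{spread} if there are a set $H$ of at most $N^{1/3}$ pools and an arc $\Gamma\subset\mathbb{R}/\mathbb{Z}$ of length $\gamma$ such that:
    \begin{enumerate}[label=(\roman*)]
        \item the depths in $H$ are within a factor $1.01$ of each other;
        \item every subarc of $\Gamma$ of length $\eta$ contains the phase of $x_i^*$ for at least $\log^2N$ pools $i\in H$.
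    \end{enumerate}
\end{definition}

Assume that the market is spread and that $N$ exceeds a large absolute constant. Put $K=|H|$. The pools of $H$ will pay the other pools their deficits with high precision. Within $H$, rounds behave roughly like averaging.

\begin{lemma}[Splitting] \label{lemma:splitting}
    At a near allocation, let $U,V\in H$ satisfy $e_U>0$ and $e_V\le0.9e_U$. Put $\Delta=e_U-e_V$. The round $(U,V)$ moves an amount in $[0.2\Delta,0.6\Delta]$. In particular, both new errors are at most $0.98e_U$.
\end{lemma}
\begin{proof}
    By Eqn~\eqref{eqn:near}, $U$ has the higher price. The amount $\delta^*\le x_U$ that equalizes the prices satisfies $e_U-\delta^*=\lambda(e_V+\delta^*)$ for some $\lambda\in[1/1.02,1.02]$. Thus
    \begin{equation*}
        \delta^*=\frac\Delta2+\frac{1-\lambda}{2(1+\lambda)}(e_U+e_V).
    \end{equation*}
    Since $|e_U+e_V|\le19\Delta$, we get $\delta^*\in[0.4\Delta,0.6\Delta]$. The round moves between $\delta^*/2$ and $\delta^*$. The last claim follows from $\Delta\ge0.1e_U$.
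\end{proof}

Call a positive number \textit{aligned} if its phase is within $\gamma/4$ of the centre of $\Gamma$. For a pool with deficit $d>0$, let $d'\in(\gamma^2d/2,\gamma^2d]$ be the number whose phase is that centre. Let $n$ be the least positive integer for which $a=(d-d')/n$ is aligned. The \textit{plan} for $d$ is the decreasing list of the \textit{packets} $2^ba$, one for each power $2^b$ in the binary expansion of $n$. All packets are aligned. A packet $t$ is \textit{delivered} when the pool receives an amount in $[(1-3\eta)t,t]$.

\begin{lemma}[Plans] \label{lemma:plans}
    A plan has $\mathcal{O}(\log N)$ packets. If they are delivered in order, then just before packet $t$ the deficit lies in $[t,2(1-3\eta)t)$, so each delivery at least halves it. The final deficit lies in $(0,2\gamma^2d]$, and the plan for it has one packet.
\end{lemma}
\begin{proof}
    As $n$ runs from $\lceil3/\gamma\rceil$ to twice that, its phase goes round the circle in steps shorter than $\gamma/2$. So the least admissible $n$ is at most $8/\gamma$, and $a\ge\gamma d/9$.

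    Just before packet $t$, the undelivered packets sum to between $t$ and $2t-a$. The deficit exceeds this sum by between $d'$ and $d'+3\eta d$. The claimed range follows from
    \begin{equation*}
        d'+3\eta d+6\eta t\le(\gamma^2+9\gamma^4)d<a.
    \end{equation*}
    The final deficit lies in $[d',d'+3\eta d]\subset[d',(1+6\gamma^2)d']$. The next plan must therefore pay a total in $[(1-\gamma^2)d',(1+6\gamma^2)d']$, which is aligned.
\end{proof}

We now describe the schedule. Fix two pools $u,v\in H$ and put $G=H\setminus\{u,v\}$. The schedule runs in \textit{epochs}. Each starts from a near allocation in which
\begin{equation} \label{eqn:invariant}
    e_u,e_v>0,\qquad \tfrac13\le e_u/e_v\le3,\qquad e_i\le0\ \text{ for }i\ne u,v.
\end{equation}
Put $Q=e_u+e_v=\frac12\|\mathbf{e}\|_1$ and $d_0=Q/(100N)$. Let $W$ consist of the $2K$ pools outside $H$ with the largest deficits, and put $Z=G\cup W$. Pools in $W$ discard their plans. An epoch has three steps.
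\begin{enumerate}
    \item Say $e_u\ge e_v$. Run one round from $u$ to a pool of $G$ with deficit at most $Q/100$. Such a pool exists because $|G|\ge100$.
    \item Take the pools outside $H\cup W$ with deficit at least $d_0$. Make a new plan for each one that has no unfinished plan. Queue them by increasing size of their next packet. Deliver one packet to each from $G$, stopping as soon as $e(Z)\le-d_0$ (possibly at once).
    \item Level $Z$ until all its errors are negative.
\end{enumerate}
Step 2 needs an argument, because we choose only the pairs and the halving rule chooses the amounts. A donor needs both the right phase and the right error. We prepare such donors at constant amortized cost.

\begin{lemma}[Delivery] \label{lemma:delivery}
    Step 2 can be carried out in $\mathcal{O}(n+K\log N)$ rounds, where $n$ is the number of packets it delivers. Apart from the $n$ deliveries, all these rounds are within $G$.
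\end{lemma}
\begin{proof}
    Let $t$ be the current packet, $R$ its receiver, and $d$ the deficit of $R$. During Step 2, $t$ is non-decreasing and lies in $[d_0/2,Q]$. Call $i\in G$ \textit{full} if $e_i\ge1.2t$. While a delivery is pending,
    \begin{equation*}
        e(G)=e(Z)-e(W)>2Kd-d_0\ge(2K-1)t,
    \end{equation*}
    so a full pool exists. Let $U$ always denote a full pool of least error. To \textit{pour into} $V$ is to run the round $(U,V)$.

    \textit{Procedure.} Before the first delivery, pour into a pool of least error in $G$ for as long as that error is negative. Then, for each packet, choose a non-full $S\in G$ with $\log(t/x_S^*)\in[\eta,2\eta]$ modulo $1$. While $e_S<t$, do the following: if $e_U\le1.9t$, pour into $S$; otherwise pour into a non-full pool of $G$ other than $S$. Finally run the round $(S,R)$.

    Lemma~\ref{lemma:splitting} applies to every pour, and the loop can only end with $t\le e_S\le1.9t$. By Eqn~\eqref{eqn:near}, some candidate $\delta=x_S2^{-j}$ with $j\ge1$ then lies in $[2^{-3\eta}t,t]\subset[(1-3\eta)t,t]$. By Lemma~\ref{lemma:plans},
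    \begin{equation*}
        \delta\le\min\{e_S,d\},\qquad 2\delta>\max\{e_S,d\}.
    \end{equation*}
    By Lemma~\ref{lemma:levelling}(i), the round $(S,R)$ moves exactly $\delta$. It delivers the packet and leaves $S$ non-full with $e_S\ge0$. In particular, after the initial pours all errors in $G$ stay non-negative.

    \textit{The required non-full pools exist.} Consider the full pools that have taken part in a pour in this epoch and whose errors lie in a band $(0.98z,z]$. A delivery leaves its donor non-full, and $t$ never decreases. So each of these pools has been full, with unchanged error, since its last pour. Take the latest of these last pours. By Lemma~\ref{lemma:splitting} its source had error above $z$. That source was a full pool of least error, so the band then held no full pool. Hence all the pools considered came out of this one pour, and there are at most two of them.

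    Full errors lie in $[d_0/2,Q]$, which is covered by $\mathcal{O}(\log N)$ bands. Only the receiver of Step 1 can be full without a pour. So at all times only $\mathcal{O}(\log N)$ pools are full. Since $t$ is aligned, at least $\log^2N-2$ pools of $G$ have the phase required of $S$. For large $N$, at least two of them are non-full.

    \textit{Number of pours.} Put $\phi(z)=\max\{2-z,0\}^2$ and $\Phi=\sum_{i\in G}\phi(e_i/t)$. For a pour into $V$, let $a=e_V/t$, $b=e_U/t$, $c=\min\{b,2\}$ and $\theta=(c-a)/5$. In every case $c-a\ge0.2$. By Lemma~\ref{lemma:splitting}, the two new normalized errors have sum $a+b$ and lie in $[a+\theta,b-\theta]$. By the convexity of $\phi$, used twice, $\Phi$ drops by at least
    \begin{align*}
        \phi(a)-\phi(a+\theta)+\phi(b)-\phi(b-\theta)
        &\ge\phi(a)-\phi(a+\theta)+\phi(c)-\phi(c-\theta)\\
        &=\tfrac8{25}(c-a)^2\ge0.01.
    \end{align*}
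    In an initial pour $a<0$, so $c-a\ge0.6(2-a)$ and the drop is at least $\phi(a)/10\ge\Phi/(10K)$. These pours start with $\Phi\le K(2+200N)^2$ and occur only while $\Phi>4$. So there are $\mathcal{O}(K\log N)$ of them.

    Afterwards $\Phi\le4K$. A delivery raises $\Phi$ by at most $4$. The derivative of $\phi(e_i/t)$ with respect to $\ln t$ is at most $2$, so all increases of $t$ together raise $\Phi$ by at most $2K\ln(200N)$. As $\Phi\ge0$, there are $\mathcal{O}(n+K\log N)$ further pours. In particular every loop ends.
\end{proof}

\begin{lemma}[One epoch] \label{lemma:epoch}
    An epoch restores Eqn~\eqref{eqn:invariant} and replaces $Q$ by some $Q'\in[0.54Q,0.9Q]$. If it delivers $n$ packets, it takes $\mathcal{O}(n+K\log(N\kappa^*))$ rounds.
\end{lemma}
\begin{proof}
    In Step 1, $e_u\in[Q/2,3Q/4]$ and $\Delta\in[e_u,1.02e_u]$. By Lemma~\ref{lemma:splitting}, $e_u$ is multiplied by a factor in $[0.388,0.8]$. This keeps $e_u/e_v$ in $[\frac13,3]$ and gives the bounds on $Q'$. The other steps do not touch $u$ or $v$.

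    Deliveries leave deficits positive. If Step 2 exhausts its queue, then by Lemma~\ref{lemma:plans} the total deficit outside $H\cup W$ is at most $Q/2+Nd_0=0.51Q$. All errors sum to zero, so $e(Z)\le0.51Q-Q'\le-d_0$. Thus Step 2 always ends with $e(Z)\le-d_0$.

    Let $\mathbf{y}$ be the target of Step 3. By Eqn~\eqref{eqn:near}, the numbers $x_i^*-y_i$ for $i\in Z$ are positive and within a factor $2\kappa^*$ of each other. Their sum is at least $d_0$ and $|Z|\le3K$, so each is at least $d_0/(6K\kappa^*)$. Initially $\|\mathbf{x}_Z-\mathbf{y}\|_1\le2\sum_{i\in Z}|e_i|\le6KQ$. By Lemma~\ref{lemma:levelling}(ii), Step 3 takes $\mathcal{O}(K\log(N\kappa^*))$ rounds. Lemma~\ref{lemma:delivery} accounts for Step 2.
\end{proof}

\begin{theorem}[Upper bound] \label{thm:upper}
    There is an absolute constant $C$ such that every spread market with $\kappa^*\le2^{\sqrt N}$ has $r_+\le CN/\log N$, from every initial allocation.
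\end{theorem}
\begin{proof}
    Lemma~\ref{lemma:levelling} gives $r_+\le2N$, so we may assume that $N$ is large. Apply Lemma~\ref{lemma:start}. Unless the optimum is reached, level $\{u,v\}$ until Eqn~\eqref{eqn:invariant} holds. The number of rounds so far does not depend on $\varepsilon$. Now run $M$ epochs. It remains to count the packets.

    A \textit{stretch} of a pool outside $H$ is a maximal run of consecutive epochs in which it is not in $W$. There are at most $N+2KM$ stretches, of total length at most $NM$. A plan is made only for a deficit between $Q/(100N)$ and $Q$, and over $k$ epochs $Q$ falls by a factor of at most $2^k$. By Lemma~\ref{lemma:plans}, each completed plan multiplies the deficit by at most $2N^{-1/8}$. So a stretch of length $k$ has at most
    \begin{equation*}
        1+\frac{k+\log(100N)}{\log(N^{1/8}/2)}=\mathcal{O}\left(1+\frac{k}{\log N}\right)
    \end{equation*}
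    plans. The first has $\mathcal{O}(\log N)$ packets and the others have one each. The total number of packets is $\mathcal{O}((N+KM)\log N+NM/\log N)$.

    Since $K\log(N\kappa^*)=\mathcal{O}(N^{5/6})$, Lemma~\ref{lemma:epoch} shows that the $M$ epochs take $\mathcal{O}(N\log N+NM/\log N)$ rounds. They multiply $\|\mathbf{e}\|_1$ by at most $0.9^M$. Let $M\to\infty$.
\end{proof}

\section{Examples} \label{sec:examples}
We specialize to constant-product pools, so $p_i(x)=q_i+x/\ell_i$ and $w_i=\ell_i$. The \textit{price impact} on pool $i$ is $z_i\coloneqq p^*-q_i$. Nothing is assumed about the mantissas in the next statement; the perturbation spreads them.

\begin{corollary}[Perturbed markets] \label{cor:smoothed}
    Take an active constant-product market with $\kappa^*\le2^{\sqrt N}$, an initial allocation, and $\sigma>0$ such that $2\sigma\le z_i\le N^{1/20}\sigma$ for all $i$. Shift the market by independent $s_i$, uniform on $[0,\sigma]$. With probability $1-o(1)$,
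    \begin{equation*}
        (1-o(1))\frac N{\log N}\le r_-\le r_+\le C\frac N{\log N}.
    \end{equation*}
\end{corollary}
\begin{proof}
    The shifted optimum is $x_i^*=\ell_i(z_i+\bar s-s_i)>0$, where $\bar s=\sum_i\ell_is_i/\sum_i\ell_i$. So the shifted market is active, and Theorem~\ref{thm:lower} applies. We show that it is spread with probability $1-o(1)$.

    Group the $\lfloor N/2\rfloor$ shallowest pools by $\log\ell_i$, in intervals of length $\gamma$, and by $z_i$, in intervals of length $\sigma/2$. There are $\mathcal{O}(N^{1/2+1/16+1/20})=o(N^{2/3})$ groups. So for large $N$ one group contains a set $H$ of $K=\lfloor N^{1/3}\rfloor$ pools. Their depths are within a factor $2^\gamma\le1.01$, and they hold at most a fraction $2K/N$ of the liquidity.

    Condition on the shifts outside $H$. Let $\bar s_0$ be the value of $\bar s$ with the shifts in $H$ set to zero. For $i\in H$, the variables
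    \begin{equation*}
        \xi_i=\log\ell_i+\log(z_i+\bar s_0-s_i)
    \end{equation*}
    are independent. Since $z_i+\bar s_0-s_i\ge\sigma$, each has density at least $\ln2$ on its range, and $|\xi_i-\log x_i^*|=\mathcal{O}(N^{-2/3})<\eta/4$.

    Let $z=\min_{i\in H}z_i$. The range of every $z_i+\bar s_0-s_i$, $i\in H$, contains $[z+\bar s_0-\sigma/2,z+\bar s_0]$. The logarithmic length of this interval is at least $N^{-1/20}/4\ge2\gamma$. So the ranges of the $\xi_i$ share an interval $\Gamma$ of length $\gamma$.

    Place a grid of mesh $\eta/4$ on $\Gamma$. Each complete grid interval contains $\Omega(K\eta)=\Omega(N^{1/12})$ of the $\xi_i$ in expectation. By the Chernoff and union bounds, with probability $1-o(1)$ each contains at least $\log^2N$ of them. Every subinterval of $\Gamma$ of length $\eta$ contains a grid interval at distance at least $\eta/4$ from its ends. Hence the market is spread, and Theorem~\ref{thm:upper} applies.
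\end{proof}

A few deep pools among many shallow ones need almost no preparation between deliveries. This gives the exact constant.

\begin{theorem}[Sharp constant] \label{thm:sharp}
    For every large $N$ there is a non-empty open set of parameters $(\mathbf{q},\boldsymbol\ell,X)$ of active constant-product markets on which $r_+\le(1+o(1))N/\log N$, from every initial allocation.
\end{theorem}
\begin{proof}
    Now put $K=\lceil N/\log^2N\rceil$ and $\eta=2/K$. Consider the active markets with $K$ \textit{deep} pools and $N-K$ \textit{shallow} pools, as follows. The deep pools have $\ell_i\in(1,2)$, and the phases of their $x_i^*$ cut the circle into arcs shorter than $\eta$. The shallow pools have total liquidity less than $\eta$. These conditions are open. To satisfy them, choose such liquidities, take $x_i^*=2^{i/K}$ for the deep pools $i=1,\dots,K$ and $x_i^*=\ell_i$ for the others, and set $q_i=3-x_i^*/\ell_i$ and $X=\sum_ix_i^*$.

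    Write $\pi_i=p_i(x_i)-p^*=e_i/\ell_i$. A near allocation has \textit{scale} $\theta>0$ if $\pi_i\in[-\theta,-\theta/2]$ for the shallow pools and $|\pi_i|\le\eta\theta$ for the deep ones. If the shallow condition holds, the deep pools have total error in $(0,\eta\theta]$. Their levelling target then has $\pi_i\in(0,\eta\theta/K]$, so levelling them establishes the deep condition.

    To reach some scale, apply Lemma~\ref{lemma:start} with a deep pool $u$. Unless the optimum is reached, level the complement of $u$ until its negative values $\pi_i$ are within a factor $2$ of each other. Then level the deep pools.

    We pass from scale $\theta$ to scale $6\eta\theta$. For each shallow pool $R$ in turn, consider the interval
    \begin{equation*}
        \left[\ell_R(|\pi_R|-6\eta\theta),\ \ell_R(|\pi_R|-3\eta\theta)\right].
    \end{equation*}
    Its logarithmic length is at least $\log(1+3\eta)\ge3\eta$. By Eqn~\eqref{eqn:near}, it contains a candidate $\delta=x_D2^{-j}$ of some deep pool $D$. These amounts total at most $\eta\theta$, so moving them keeps every deep $\pi_i$ in $[-2\eta\theta,\eta\theta]$. Moving $\delta$ puts $\pi_R$ in $[-6\eta\theta,-3\eta\theta]$, so $\delta$ is legitimate. Moving $2\delta$ would give $\pi_R\ge(\frac12-12\eta)\theta>\eta\theta$, so $2\delta$ is not. The round $(D,R)$ therefore moves exactly $\delta$.

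    After these $N-K$ rounds, level the deep pools. Their distance to the target is $\mathcal{O}(K\eta\theta)$, and it suffices to reduce it to $3\eta^2\theta$. This takes $\mathcal{O}(K\log N)=o(N)$ rounds. Thus $(1+o(1))N$ rounds gain $\log(K/12)=(1-o(1))\log N$ bits.
\end{proof}

\section{Discussion} \label{sec:discussion}
With the halving rule fixed and the pairs free, the factor $N\kappa$ of~\cite{jiang-wen} can be lowered to order $N/\log N$ on spread markets with $\kappa^*\le2^{\sqrt N}$. For any $C^2$ strongly concave pools and almost every shift that leaves them all active, it cannot be lowered further. By Theorem~\ref{thm:sharp}, the leading constant of this lower bound is optimal.

The lower bound concerns the halving rule and not routing in general. It does not apply, for instance, to bisection on the common price~\cite{xi-moallemi}. Our upper bounds are asymptotic: the saving appears only for very large $N$, and the schedules have a market-dependent start-up cost.

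Three questions remain. For the original choice of pair, we prove the generic lower bound of order $N/\log N$ but do not know whether it can be raised to order $N$. We do not know whether almost every active market satisfies $r_+=\mathcal{O}(N/\log N)$ with an absolute constant, without the hypotheses of Theorem~\ref{thm:upper}. Finally, our proofs use continuous second derivatives, so Uniswap v3 pools with liquidity jumps would need an additional argument.

\begin{thebibliography}{10}
\bibitem{cartier-foata} Cartier, P., Foata, D.: Probl\`emes combinatoires de commutation et r\'earrangements. Lecture Notes in Mathematics, vol.~85. Springer (1969)
\bibitem{hochbaum} Hochbaum, D.S.: Lower and upper bounds for the allocation problem and other nonlinear optimization problems. Math. Oper. Res. \textbf{19}(2), 390--409 (1994)
\bibitem{jiang} Jiang, R., Li, Z., Wen, L.: Short paper: Transfer algorithm for on-chain one-hop routing. In: Financial Cryptography and Data Security (2026)
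\bibitem{jiang-wen} Jiang, R., Wen, L.: On the convergence rate of the one-hop transfer algorithm. arXiv:2603.27172 (2026)
\bibitem{continuation} Jiang, R., Wen, L.: Concave continuation: Linking routing to arbitrage. arXiv:2604.02909 (2026)
\bibitem{pippenger} Pippenger, N.: On the evaluation of powers and monomials. SIAM J. Comput. \textbf{9}(2), 230--250 (1980)
\bibitem{prekopa} Pr\'ekopa, A.: On logarithmic concave measures and functions. Acta Sci. Math. (Szeged) \textbf{34}, 335--343 (1973)
\bibitem{ramesh} Ramesh, A.V., Mishkin, A., Schmidt, M., Zhou, Y., Lavington, J.W., She, J.: Analyzing and improving greedy 2-coordinate updates for equality-constrained optimization via steepest descent in the 1-norm. arXiv:2307.01169 (2023)
\bibitem{spielman-teng} Spielman, D.A., Teng, S.H.: Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. J. ACM \textbf{51}(3), 385--463 (2004)
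\bibitem{xi-moallemi} Xi, W., Moallemi, C.C.: Quantifying sub-optimality in routing for automated market makers. arXiv:2607.20762 (2026)
\end{thebibliography}

\end{document}
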